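\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Missing Factor in the Hanson-Wright Inequality\\
for Matrices with Nonnegative Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\begin{abstract}
\citet{ziemann} showed that if $X$ has independent $1$-sub-Gaussian entries and $A$ is symmetric and diagonal-free, then the moment generating function of $X^\T AX$ is at most that of its Gaussian counterpart. We determine how much of this comparison survives for tail probabilities. Under the same assumptions, $\P(|X^\T AX|\ge t)$ exceeds its Gaussian value by a factor of at most $C(1+\sqrt{t\opnorm{A}}/\|A\|_F)$, with $C$ universal. Examples with iid entries attain this factor, up to a constant, for every $t$ and every value of $\|A\|_F/\opnorm{A}\ge\sqrt2$. The bound on the upper tail extends to all matrices with nonnegative diagonal, after centering at the trace. Unlike the comparison of moment generating functions, it fails for martingale differences.
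\end{abstract}

\section{The Missing Factor}

Let $X_{1:n}$ be independent and $1$-sub-Gaussian, that is, $\E e^{uX_i}\le e^{u^2/2}$ for all $u\in\R$. Let $G_{1:n}$ be iid standard Gaussian. For a nonzero symmetric matrix $A=(a_{ij})$ put
\[
Q(x)\triangleq x^\T Ax-\tr A .
\]
The variable $Q(X)$ is centered if $A$ is diagonal-free or if the $X_i$ have unit variance. By replacing one coordinate at a time, \citet{ziemann} proved for diagonal-free $A$ that
\begin{equation}\label{eq:mgf}
\E e^{\lambda Q(X)}\le \E e^{\lambda Q(G)},\qquad \lambda\ge0 .
\end{equation}
Since $X=G$ is allowed, \eqref{eq:mgf} cannot be improved. The tail bound that Chernoff's method extracts from it can be, and we find by how much.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, if $a_{ii}\ge0$ for all $i$, then for every $t>0$:
\begin{equation}\label{eq:main}
\P(Q(X)\ge t)\le C\left(1+\frac{\sqrt{t\opnorm{A}}}{\|A\|_F}\right)\P(|Q(G)|\ge t).
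\end{equation}
The absolute value may be dropped if $\opnorm{A}$ is an eigenvalue of $A$. Moreover, with the normalization $\opnorm{A}=1$ and with $F\triangleq\|A\|_F$:
\begin{equation}\label{eq:closed}
\P(Q(X)\ge t)\le C\,\frac{F+\sqrt t}{F+t}\left(1+\frac{t}{F^2}\right)^{F^2/2}e^{-t/2}.
\end{equation}
\end{theorem}

For diagonal-free $A$ the theorem applies to $\pm A$, and so bounds $\P(|Q(X)|\ge t)$. In particular, the tails are at most a constant times the Gaussian ones on the whole range $t\le\|A\|_F^2/\opnorm{A}$. The next theorem shows that the loss beyond this range is real. Call a law \emph{tame} if it is symmetric, has variance one, and has all even moments at most those of $N(0,1)$. Tame laws are $1$-sub-Gaussian.

\begin{theorem}\label{thm:lower}
In each of the following statements $\opnorm{A}=1$.
\begin{enumerate}[label=(\roman*)]
\item For every $F\ge\sqrt2$ and $t>0$ there are a diagonal-free $A$ with $\|A\|_F=F$ and iid tame $X_{1:n}$ such that, with $c>0$ universal,
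\[
\P(Q(X)\ge t)\ge c\,(1+\sqrt t/F)\,\P(|Q(G)|\ge t).
\]
\item Fix any $A$ with nonnegative diagonal that has the eigenvalue $1$ with multiplicity $m\ge1$. As $t\to\infty$, with constants depending on $A$,
\[
\sup_X\P(Q(X)\ge t)\asymp t^{(m-1)/2}e^{-t/2}\asymp\sqrt t\;\P(Q(G)\ge t).
\]
The supremum may be taken over independent $1$-sub-Gaussian entries or over iid tame entries.
\item For every $m\ge1$ there is a diagonal-free $A$ with $\|A\|_F^2=2m$ such that, for all large $t$, some sequence with $\E[e^{uX_i}\mid X_{1:i-1}]\le e^{u^2/2}$ for all $u$ and $i$ satisfies
\[
\P(Q(X)\ge t)\ge\tfrac13\sqrt t\;\P(|Q(G)|\ge t).
\]
\end{enumerate}
\end{theorem}

In the setting of (ii), the optimized Chernoff bound has order $t^{m/2}e^{-t/2}$. The worst case is thus the geometric mean of that bound and the Gaussian tail. By (iii), inequality \eqref{eq:main} fails for martingale differences, although the proof of \eqref{eq:mgf} applies to them unchanged. The sign condition on the diagonal cannot be dropped either: take $A=-I_n$, $X=0$ and $t=n$.

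The inequality of \citet{hw} was given its modern form by \citet{rv}. For positive semidefinite $A$, the comparison \eqref{eq:mgf} is due to \citet{hkz}, who use the identity $e^{bx^2}=\E e^{\sqrt{2b}gx}$ with $g\sim N(0,1)$. Together with Ziemann's argument, this identity gives \eqref{eq:mgf} whenever the diagonal is nonnegative. That combination appears in \citet{skorski}, who obtains the optimal Bernstein-type parameters for unit-variance entries and arbitrary symmetric $A$, including the negative diagonals that we exclude. These results all pass to tails by Chernoff's method. Without its prefactor $C(F+\sqrt t)/(F+t)$, the right side of \eqref{eq:closed} is what this method gives from \eqref{eq:mgf}, and it is already at most the Bernstein-type bounds. The prefactor tends to zero as $t/F\to\infty$. Our constant $C$ is not explicit.

The term ``missing factor'' is from \citet{talagrand}, who found it for sums of bounded variables. \citet{pinelis} proved a constant-factor tail comparison for projections of Rademacher vectors. Our proof first runs Ziemann's replacement argument with a cutoff inserted, and then uses independence to refine the resolution. The second part borrows three familiar devices: the Gaussian decomposition of a quadratic Gibbs measure into product measures \citep[as in][]{bb}, Bernoulli decompositions \citep{agkw}, and the concentration inequality technique of Stein's method \citep{cgs}.

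\section{The Proof of the Upper Bound}

Constants $c,C>0$, and those implicit in $\lesssim$, are universal. The letters $g,g_i$ denote independent standard Gaussians, $|\cdot|$ is the Euclidean norm, and $\mu(f)=\int f\,d\mu$. All lemmata are proved in Section~\ref{sec:aux}.

Normalize $\opnorm{A}=1$ and let $\psi(\lambda)\triangleq\log\E e^{\lambda Q(G)}$. As $A\neq0$ and $\tr A\ge0$, there is a positive eigenvalue. Hence $\psi'(\lambda)=t$ has a unique solution $\lambda>0$, which we fix.

\begin{lemma}\label{lem:large}
If $\lambda>10$, then $\P(Q(X)\ge t)\le e^{-t}\lesssim\P(|Q(G)|\ge t)$.
\end{lemma}

This gives both \eqref{eq:main} and \eqref{eq:closed} when $\lambda>10$. That case does not occur if $1$ is an eigenvalue, since then $\lambda<1/2$. From now on $\lambda\le10$. Put $q\triangleq\lambda Q$ and $B=(b_{ij})\triangleq\lambda A$. Let $\beta_i\in[-10,1/2)$ be the eigenvalues of $B$, let $w_i\triangleq(1-2\beta_i)^{-1}$, and define
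\[
r\triangleq\sum_i\beta_i^2=\lambda^2F^2,\qquad
s\triangleq\lambda t=2\sum_i\beta_i^2w_i,\qquad
\sigma^2\triangleq\sum_i\beta_i^2w_i^2,\qquad
\ell\triangleq25\sqrt{1+s}.
\]
The formula for $s$ restates $\psi'(\lambda)=t$. We will use that
\begin{equation}\label{eq:params}
r\le11s,\qquad s/r\le4(1\vee t/F^2),\qquad t/(2F)\le\sigma\le\ell\sqrt s .
\end{equation}
The first bound holds because $w_i\ge1/21$. For the second, either $\lambda\le1/4$ and all $w_i\le2$, or $s/r=t/(\lambda F^2)\le4t/F^2$. For the third, $s\le2\sqrt r\sigma$ by Cauchy-Schwarz, while $\sigma^2\le\frac s2\max_iw_i$ and $w_i\le2\vee16\beta_i^2w_i\le2\vee8s$.

Consider the tilted measure
\[
\pi(dx)\triangleq e^{q(x)-\psi(\lambda)}\,\P(X\in dx).
\]
When $X=G$ this is the law $N(0,(I-2B)^{-1})$, under which $q-s$ and $|Bx|^2$ are jointly distributed as $\sum_i\beta_iw_i(g_i^2-1)$ and $\sum_i\beta_i^2w_ig_i^2$. We need two estimates for such sums.

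\begin{lemma}\label{lem:gauss}
Let $T=\sum_i\nu_i(g_i^2-1)$ and $\sigma^2=\sum_i\nu_i^2>0$.
\begin{enumerate}[label=(\alph*)]
\item $\P(0\le T\le1)\gtrsim1/(1+\sigma)$.
\item If $\ell\ge1$, $\sum_{\nu_i<0}\nu_i^2\le\ell^2$, $\kappa_i\ge0$ and $\sum_i\kappa_i\le1/100$, then
\[
\E\,\frac{\exp(\sum_i\kappa_ig_i^2/2)}{1+T^2/\ell^2}\lesssim\frac{\ell}{1+\sigma}.
\]
\end{enumerate}
\end{lemma}

Part (a) with $\nu_i=\beta_iw_i$ yields
\begin{equation}\label{eq:glow}
\P(Q(G)\ge t)=e^{\psi(\lambda)-s}\,\E\big[e^{-T}\one_{T\ge0}\big]\gtrsim\frac{e^{\psi(\lambda)-s}}{1+\sigma}.
\end{equation}
Write $J_y\triangleq\{x:|q(x)-y|\le1\}$. We will show that
\begin{equation}\label{eq:goal}
\pi(J_y)\lesssim(1+y-s)^2\,\frac{\ell}{(1+\sqrt r)(1+\sigma)}\qquad\text{for all }y\ge s.
\end{equation}
This suffices. Indeed, \eqref{eq:goal} and \eqref{eq:params} give
\[
\P(Q(X)\ge t)\le e^{\psi(\lambda)-s}\sum_{j\ge0}e^{-j}\pi(J_{s+j})\lesssim\Big(1+\frac{\sqrt t}{F}\Big)\frac{e^{\psi(\lambda)-s}}{1+\sigma}.
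\]
By \eqref{eq:glow}, this proves \eqref{eq:main} without the absolute value. Next, $\lambda$ minimizes $\psi(\theta)-\theta t$, and a comparison of power series shows $\psi(\theta)\le F^2(-\theta-\frac12\log(1-2\theta))$ for $0\le\theta<1/2$. Taking $2\theta=t/(F^2+t)$ and using $\sigma\ge t/(2F)$ proves \eqref{eq:closed}.

\paragraph{Replacement with a cutoff.}
The comparison \eqref{eq:mgf} tolerates a smooth cutoff of width $\ell$.

\begin{lemma}\label{lem:replace}
For every $y\in\R$ and every convex polynomial $u$ on $\R^n$ of degree at most two:
\[
\E\,\frac{e^{q(X)+u(X)}}{\cosh((q(X)-y)/\ell)}\le\E\,\frac{e^{q(G)+u(G)+4|BG|^2/\ell^2}}{\cosh((q(G)-y)/\ell)} .
\]
\end{lemma}

Define
\[
\Theta_y(x)\triangleq\frac{\ell^2+|Bx|^2}{\ell^2+(q(x)-y)^2}.
\]
The function $(1+v^2)^{-1}$ is within constant factors of its convolution with $1/\cosh$. So Lemma~\ref{lem:replace}, applied with $u(x)=|Bx|^2/\ell^2$ and integrated over $y$, bounds $\pi(\Theta_s)$ by a constant times the expectation in Lemma~\ref{lem:gauss}(b), with $\kappa_i=10\beta_i^2w_i/\ell^2$. The hypotheses of that lemma hold, because $\sum_i\kappa_i=5s/\ell^2$ and $\sum_{\beta_i<0}\beta_i^2w_i^2\le s/2$. Since $\Theta_y\le2(1+y-s)^2\Theta_s$, we obtain
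\begin{equation}\label{eq:coarse}
\pi(\Theta_y)\lesssim(1+y-s)^2\frac{\ell}{1+\sigma},\qquad y\ge s .
\end{equation}
As $\one_{J_y}\le2\Theta_y$, this proves \eqref{eq:goal} for $r\le40$. We now assume $r>40$, so that $s\ge1$, and use independence to gain the factor $\sqrt r$.

\paragraph{A mixture of product measures.}
For a measure $\mu$ on $\R^d$, a matrix $\Lambda\succ0$ and $u\in\R^d$, write
\[
\mu^{\Lambda,u}(dx)\triangleq\sqrt{\det\Lambda}\;e^{-(x-u)^\T\Lambda(x-u)/2}\,\mu(dx).
\]
The convolution rule for Gaussian densities reads
\begin{equation}\label{eq:conv}
\mu^{\Lambda,u}=\E\,\mu^{\Lambda',u+\xi}\qquad\text{for }\Lambda\preceq\Lambda',\quad\xi\sim N(0,\Lambda^{-1}-\Lambda'^{-1}).
\end{equation}
Call a measure $\mu$ on $\R$ \emph{admissible} if $\mu^{1,u}(\R)\le1$ for all $u$. Sub-Gaussianity says exactly that $\mu_i(dx)\triangleq e^{x^2/2}\P(X_i\in dx)$ is admissible. With $\mu\triangleq\bigotimes_i\mu_i$ and $L\triangleq I-2B$ we have $\pi=\mu^{L,0}$.

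\begin{lemma}\label{lem:seq}
Let $\Lambda\succ0$ and $p_i=\Lambda_{ii}-\sum_{j>i}\Lambda_{ij}^2/\opnorm{\Lambda}$. For all $u\in\R^n$, $\theta_i>0$ and $f_i\ge0$:
\[
\int\prod_if_i(x_i)\,\mu^{\Lambda,u}(dx)\le\prod_i\Big(\sqrt{1\vee(p_i/\theta_i)}\;\sup_v\mu_i^{\theta_i,v}(f_i)\Big).
\]
In particular, $\mu^{\Lambda,u}(\R^n)\le\prod_i\sqrt{1\vee\Lambda_{ii}}$.
\end{lemma}

Let $L'=L+H$ be obtained from $L$ by raising every eigenvalue below $1/r$ to $1/r$. These eigenvalues have $\beta_i\in[1/3,1/2)$, so there are at most $9r$ of them. Hence $0\preceq H\preceq I/r$, $\tr H\le9$ and $L'\preceq21I$. Since $L'_{ii}\le1+H_{ii}$, Lemma~\ref{lem:seq} gives
\begin{equation}\label{eq:mass}
\sup_u\mu^{L',u}(\R^n)\le e^{9/2}.
\end{equation}
Draw $\xi\sim N(0,L^{-1}-L'^{-1})$ and then $\zeta\sim N(\xi,L'^{-1}-I/21)$. Define the finite measures
\[
\Pi^\xi(d\zeta,dx)\triangleq\P(d\zeta\mid\xi)\,\mu^{21I,\zeta}(dx),\qquad\Pi\triangleq\E\,\Pi^\xi .
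\]
By \eqref{eq:conv}, their $x$-marginals are $\mu^{L',\xi}$ and $\pi$. Given $\zeta$, the coordinates of $x$ are independent.

We must show that most coordinates are not nearly deterministic. For $k\in\{1,2\}$ and a parameter $\eta>0$, call $u\in\R$ a \emph{$k$-spread point} of a measure $\mu$ on $\R$ if
\[
\mu^{1,u}\big(\{x:|x-u|\le1/\eta,\ \dist(x,S)\ge\eta\}\big)\ge\eta\quad\text{for every set $S$ of at most $k$ points.}
\]

\begin{lemma}\label{lem:spread}
There is a universal $\eta\in(0,1]$ with the following property. If $\mu$ is admissible, $k\in\{1,2\}$, $\alpha\in[0,1/2]$, and $u$ is not a $k$-spread point of $\mu$, then $\mu^{1-\alpha,u}(\R)\le1-\eta\alpha^k$.
\end{lemma}

Fix this $\eta$ and put $R\triangleq10/\eta$. Choose $k$ and weights $c_i\in[0,100]$ by
\[
k=2,\ \ c_i=b_{ii}^2\quad\text{if }\sum_ib_{ii}^2\ge r/2,\qquad\qquad k=1,\ \ c_i=\sum_{j\ne i}b_{ij}^2\quad\text{otherwise.}
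\]
In both cases $r_0\triangleq\sum_ic_i\in[r/2,r]$. Let $\mathcal D_i$ be the closed set of points at distance at least $R$ from every $k$-spread point of $\mu_i$. Call coordinate $i$ \emph{live} if $x_i\notin\mathcal D_i$ and $|x_i-\zeta_i|\le R$. Let $\mathcal G$ be the set of $(\zeta,x)$ for which the coordinates that are not live have total weight at most $r_0/4$.

\paragraph{The contribution of $\mathcal G^c$.}
We first claim that, uniformly in $\xi$,
\begin{equation}\label{eq:bad}
\Pi^\xi(\mathcal G^c)\lesssim e^{-cr}.
\end{equation}
On $\mathcal G^c$, one of the sums $\sum_ic_i\one_{|x_i-\zeta_i|>R}$ and $\sum_ic_i\one_{\mathcal D_i}(x_i)$ exceeds $r_0/8$. For the first sum, completing the square and using \eqref{eq:conv} and \eqref{eq:mass} gives
\[
\Pi^\xi\big(e^{h^\T(x-\zeta)}\big)=e^{|h|^2/42}\,\mu^{L',\xi+h/21}(\R^n)\lesssim e^{|h|^2/42}.
\]
Averaging over $h_i=\sqrt{c_i/50}\,g_i$, we get $\Pi^\xi(\exp(\sum_ic_i(x_i-\zeta_i)^2/100))\lesssim e^{r_0/100}$. As $R\ge10$, Markov's inequality disposes of this sum.

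For the second sum, observe that for all $v\in\R$ and $\alpha\in[0,1/2]$:
\begin{equation}\label{eq:onestep}
\mu_i^{1-\alpha,v}\big(1+\eta\alpha^k\one_{\mathcal D_i}\big)\le1+10^{-4}\eta\alpha^k .
\end{equation}
If $v$ is not $k$-spread, this follows from Lemma~\ref{lem:spread}. If it is, then the total mass is at most one by \eqref{eq:conv}, and
\[
\mu_i^{1-\alpha,v}(\mathcal D_i)\le\int_{|x-v|\ge R}e^{-(x-v)^2/4}\mu_i(dx)\le2e^{-R^2/8}\mu_i^{1/4,v}(\R)\le10^{-4}.
\]
Take $\alpha_i=b_{ii}$ if $k=2$, and $\alpha_i=\frac1{200}\sum_{j>i}b_{ij}^2$ if $k=1$. Then $\alpha_i\in[0,1/2]$ and $\sum_i\alpha_i^k\le r_0$. We have $(L'_{ij})^2\ge2b_{ij}^2-H_{ij}^2$ for $j\neq i$, and $\sum_jH_{ij}^2\le H_{ii}$. So the numbers $p_i$ of Lemma~\ref{lem:seq} for $\Lambda=L'$ satisfy
\[
p_i\le1-2b_{ii}-\frac2{21}\sum_{j>i}b_{ij}^2+2H_{ii}\le1-\alpha_i+2H_{ii}.
\]
Apply that lemma with $\theta_i=1-\alpha_i$. By \eqref{eq:onestep} and the bound $e^{z/2}\le1+z$ on $[0,1]$:
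\[
\mu^{L',\xi}\Big(\exp\Big(\frac\eta2\sum_i\alpha_i^k\one_{\mathcal D_i}(x_i)\Big)\Big)\le\exp\big(18+10^{-4}\eta r_0\big).
\]
The same holds with the order of the coordinates reversed. If $\sum_ic_i\one_{\mathcal D_i}(x_i)>r_0/8$, then $\sum_i\alpha_i^k\one_{\mathcal D_i}(x_i)>r_0/3200$ for one of the two orders. Since $1/6400>10^{-4}$, Markov's inequality completes the proof of \eqref{eq:bad}.

Bound \eqref{eq:bad} alone is not enough, because $\sigma/\ell$ may be much larger than $e^{r}$. We therefore also estimate $\mu^{L',\xi}(J_y)$. The vector $\xi$ lies in the span of the eigenvectors with $\beta_i\in[1/3,1/2)$. Thus $Z\triangleq\sqrt{\xi^\T B\xi}\ge|B\xi|$, and
\begin{equation}\label{eq:expand}
q(x)-Z^2=2\xi^\T B(x-\xi)+q(x-\xi).
\end{equation}
Completing the square and using \eqref{eq:mass}, we have $\mu^{L',\xi}(e^{h^\T(x-\xi)})\lesssim e^{r|h|^2/2}$ for all $h$. Next, the eigenvalues $w_i'=w_i\wedge r$ of $L'^{-1}$ satisfy $|w_i'-1|\le2r|\beta_i|$ and $|\beta_iw_i'|/r^2\le1/4$. So the matrices $L'\mp2B/r^2$ are positive definite, and their diagonal entries are at most $1+H_{ii}$. By Lemma~\ref{lem:seq}:
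\[
\mu^{L',\xi}\big(e^{\pm q(x-\xi)/r^2}\big)\lesssim\prod_i\frac{e^{\mp\beta_i/r^2}}{\sqrt{1\mp2\beta_iw_i'/r^2}}
\le\exp\sum_i\Big(\frac{|\beta_i(w_i'-1)|}{r^2}+\frac{2(\beta_iw_i')^2}{r^4}\Big)\le e^3 .
\]
These two estimates, \eqref{eq:expand} and Cauchy-Schwarz give
\[
\mu^{L',\xi}\Big(\exp\frac{|q(x)-Z^2|}{2r^2(1+Z)}\Big)\lesssim1 .
\]
For $y\ge s\ge1$ we have $|y-Z^2|\ge(1+Z)|Z-\sqrt y|$. Hence $\mu^{L',\xi}(J_y)\lesssim e^{-|Z-\sqrt y|/(2r^2)}$.

Either $Z\equiv0$ or, in polar coordinates, $Z$ is a $\chi_d$ variable with $d\le9r$ times an independent positive factor. The density of $\log\chi_d$ is at most $\sqrt d$ by Stirling's formula. So on $[\sqrt y/2,\infty)$ the law of $Z$ has a density bounded by $6\sqrt{r/y}$, and
\[
\E e^{-|Z-\sqrt y|/(4r^2)}\lesssim e^{-\sqrt y/(8r^2)}+r^{5/2}/\sqrt y\lesssim r^{5/2}/\sqrt s .
\]
Combining this with \eqref{eq:bad} and \eqref{eq:params}:
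\begin{equation}\label{eq:irregular}
\Pi(J_y\cap\mathcal G^c)\le\E\sqrt{\Pi^\xi(\mathcal G^c)\,\mu^{L',\xi}(J_y)}\lesssim\frac1{\sqrt{rs}}\lesssim\frac{\ell}{\sqrt r\,(1+\sigma)} .
\end{equation}

\paragraph{The contribution of $\mathcal G$.}
Extend $\Pi$ by a vector $x'$ whose coordinates are independent given $(\zeta,x)$. If $x_i\in W_i\triangleq[\zeta_i-3R,\zeta_i+3R]$, draw $x_i'$ from $\mu_i^{21,\zeta_i}$ conditioned on $W_i$. Otherwise set $x_i'=x_i$. The extended measure is invariant under swapping $x_i$ and $x_i'$, for each $i$ separately.

Let $D$ be the diagonal matrix with entries $(x_i-x_i')/2$, so that $\opnorm{D}\le3R$. Let $N$ be $DBD$ with its diagonal removed. Let $\rho_i\le10$ be the norm of the $i$th row of $B$, and let $x^{(i)}$ be $x$ with $x_i$ replaced by $x_i'$. Define
\[
\Gamma\triangleq\|N\|_F^2+\sum_i\Big(\frac{(q(x)-q(x^{(i)}))^2}{4}\wedge\rho_i^2\Big).
\]
We claim that
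\begin{equation}\label{eq:gamma}
\E[\Gamma\mid\zeta,x]\gtrsim r\qquad\text{on }\mathcal G .
\end{equation}
Let $i$ be live. There is a $k$-spread point $u$ of $\mu_i$ within $2R$ of $\zeta_i$, so $[u-1/\eta,u+1/\eta]\subset W_i$. On $W_i$ the measures $\mu_i^{21,\zeta_i}$ and $\mu_i^{1,u}$ are within constant factors of each other, and the latter has mass at most one. Hence, for any $k$ points determined by $(\zeta,x)$, the variable $x_i'$ is at distance at least $\eta$ from all of them with conditional probability at least $c$.

If $k=1$, it follows that $\E[N_{ij}^2\mid\zeta,x]\gtrsim b_{ij}^2$ for live $i\ne j$. On $\mathcal G$ these $b_{ij}^2$ sum to at least $r_0/2$. If $k=2$ and $b_{ii}>0$, then $q(x^{(i)})-q(x)=b_{ii}(x_i'-x_i)(x_i'-e_i)$ for a real number $e_i$ determined by $x$. So each live $i$ contributes at least $cb_{ii}^2$ to \eqref{eq:gamma}, and on $\mathcal G$ these $b_{ii}^2$ sum to at least $3r_0/4$. This proves \eqref{eq:gamma}.

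To bound $\Pi(\Gamma\one_{J_y})$ from above, we average over swaps and use the following lemma.

\begin{lemma}\label{lem:cube}
Let $\varepsilon$ be uniform on $\{\pm1\}^n$ and let $f=f_0+v^\T\varepsilon+\varepsilon^\T N\varepsilon$, with $N$ symmetric and diagonal-free. Let $\rho_i\in[0,10]$ and $r=\sum_i\rho_i^2$. Suppose that $\opnorm{N}\le K$ and $\sum_jN_{ij}^2\le K\rho_i^2$ for all $i$. With $h_i=v_i+2(N\varepsilon)_i$ and $V=\Var f$, we have for every $y\in\R$:
\[
\E\Big[\Big(\|N\|_F^2+\sum_i(h_i^2\wedge\rho_i^2)\Big)\one_{|f-y|\le1}\Big]\le C_K\sqrt r\;\frac{1+V}{1+V+(\E f-y)^2}.
\]
\end{lemma}

Put $z=(x+x')/2$. The swaps move $x$ over the points $z+D\varepsilon$. The lemma applies to $f(\varepsilon)=q(z+D\varepsilon)$ with a universal $K$, and its left side is the average of $\Gamma\one_{J_y}$ over all swaps. Here $V=4|DBz|^2+2\|N\|_F^2\lesssim|Bz|^2+r$. With probability at least $1/2$ over $\varepsilon$, both $|BD\varepsilon|^2\le36R^2r$ and $|f-\E_\varepsilon f|\le2\sqrt V$. Since $r\le\ell^2$, it follows that
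\[
\E_\varepsilon\Theta_y(z+D\varepsilon)\gtrsim\frac{\ell^2+V}{\ell^2+V+(\E_\varepsilon f-y)^2}\ge\frac{1+V}{1+V+(\E_\varepsilon f-y)^2}.
\]
By \eqref{eq:gamma}, swap invariance and Lemma~\ref{lem:cube}, we conclude that
\[
r\,\Pi(J_y\cap\mathcal G)\lesssim\Pi(\Gamma\one_{J_y})\lesssim\sqrt r\,\pi(\Theta_y).
\]
Together with \eqref{eq:coarse} and \eqref{eq:irregular}, this gives \eqref{eq:goal} and proves Theorem~\ref{thm:upper}. \qed

\section{The Examples}

We now prove Theorem~\ref{thm:lower}. A tame law can have an atom of order $e^{-x^2/2}$ at $x$, which is about $x$ times the Gaussian tail there. It can do so at many points simultaneously.

\begin{lemma}\label{lem:law}
Let $S\subset[1,\infty)$ be finite, with gaps at least $1/2$. There is a tame variable $Y$ such that $\P(Y=\pm x)\ge e^{-x^2/2}/16$ for each $x\in S$ and each sign, and $\P(|Y|\le1)\ge1/2$.
\end{lemma}

\paragraph{Part (i).}
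Put $\tau^2=2(F^2-2)$ and
\[
Q(x)=2x_1x_2+\frac{\tau}{\sqrt M}\sum_{j=1}^Mx_{2j+1}x_{2j+2}.
\]
For large $M$ this form has $\opnorm{A}=1$ and $\|A\|_F=F$. The law of $Q(G)$ is symmetric, so for $t\le4F^2$ we may take $X=G$.

Let $t>4F^2$, so that $t\ge8\vee2\tau^2$. Use Lemma~\ref{lem:law} with $S=\{x\}$, where $2x^2=t-\tau^2/2+1$. Restricting to $X_1=X_2=x$ and applying the central limit theorem:
\[
\liminf_{M\to\infty}\P(Q(X)\ge t)\gtrsim e^{-x^2}\,\P(\tau g>\tau^2/2-1)\gtrsim\frac{e^{-t/2+\tau^2/8}}{1+\tau}.
\]
On the other hand, $2G_1G_2\le(G_1+G_2)^2/2$, and $\P(g^2\ge u)\lesssim e^{-u/2}(1+u_+)^{-1/2}$ for all real $u$. After a shift of $g$ by $\tau/2$:
\[
\limsup_{M\to\infty}\P(|Q(G)|\ge t)\lesssim e^{-t/2+\tau^2/8}\,\E\big(1+(t-\tau^2/2-\tau g)_+\big)^{-1/2}\lesssim\frac{e^{-t/2+\tau^2/8}}{\sqrt t}.
\]
The last step uses $t-\tau^2/2\ge3t/4$ and $\P(\tau g\ge t/2)\le2/t$. Since $1+\tau\lesssim F$, any sufficiently large $M$ proves (i).

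\paragraph{Part (ii).}
In this part constants depend on $A$. We have $Q(G)=\chi_m^2+Y$ in law, where $Y$ is independent of $\chi^2_m$ and $\E e^{\theta Y}<\infty$ for some $\theta>1/2$. Conditioning on $Y$ and using the $\chi^2_m$ tail gives $\P(Q(G)\ge t)\asymp t^{m/2-1}e^{-t/2}$. The upper bound now follows from Theorem~\ref{thm:upper}.

For the lower bound we choose atoms whose squares form an arithmetic progression, so that many points of the product lie on one sphere. Let $E=\ker(I-A)$, and let $\mathcal I$ be the set of coordinates that do not vanish identically on $E$. Fix $\delta\in(0,1]$ and a nonempty open subset $U$ of the unit sphere of $E$ such that $|\theta_i|\ge\delta$ for all $\theta\in U$ and $i\in\mathcal I$. Put
\[
T=t+\tr A+8n/\delta^2,\qquad M=\lfloor\sqrt T\rfloor,\qquad S=\big\{\sqrt{jT/M}:1\le j\le M\big\}.
\]
The gaps of $S$ are at least $(T/M)/(2\sqrt T)\ge1/2$. Let the $X_i$ be iid with the law of Lemma~\ref{lem:law}.

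Given $\theta\in U$, round the numbers $M\theta_i^2$, $i\in\mathcal I$, up or down to integers $j_i$ with sum $M$. These are positive for large $t$. Set $x_i=\operatorname{sign}(\theta_i)\sqrt{j_iT/M}$. Then
\[
\sum_{i\in\mathcal I}x_i^2=T,\qquad|x_i-\sqrt T\theta_i|\le\frac{T/M}{\delta\sqrt T}\le\frac2\delta .
\]
If the remaining coordinates lie in $[-1,1]$, then $\dist(x,E)^2\le4n/\delta^2$, and so
\[
x^\T Ax\ge|x|^2-2\dist(x,E)^2\ge t+\tr A .
\]
Each such point $x_{\mathcal I}$ therefore contributes at least $16^{-n}e^{-T/2}$ to $\P(Q(X)\ge t)$. Balls of bounded radius around these points cover $\sqrt T\,U$, so there are at least a constant times $T^{(m-1)/2}$ distinct points. This proves (ii).

\paragraph{Part (iii).}
For $v\ge10$, consider the law with mass $p(v)=(1-e^{-v^2/8})e^{-v^2/2}$ at each of $\pm v$ and the rest at $0$. It is $1$-sub-Gaussian provided that $2p(v)(\cosh hv-1)\le e^{h^2/2}-1$ for all $h\ge0$. For $h\ge v/2$, the left side is at most $p(v)e^{hv}\le(1-e^{-h^2/2})e^{h^2/2}$. For $h\le v/2$, it is at most
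\[
h^2v^2e^{hv-v^2/2}\le h^2v^2e^{h^2/4-v^2/16}\le\tfrac12h^2e^{h^2/4}\le e^{h^2/2}-1 .
\]

Let $X=(U,V)\in\R^{2m}$ and $Q(X)=2U^\T V$. Take $U\sim N(0,I_m)$ and put $v=tU/(2|U|^2)$. Given $U$, let the $V_i$ be independent, with the above law for $|v_i|$ if $|v_i|\ge10$ and with $V_i=0$ otherwise. This sequence is conditionally $1$-sub-Gaussian, and $V=v$ implies $Q(X)=t$.

Let $\Omega=\{|U|^2\le2t,\ \min_i|U_i|\ge t^{-1/4}|U|\}$, and write $\bar\Phi$ for the Gaussian tail function. On $\Omega$ we have $|v|\ge\sqrt{t/8}$ and $\min_i|v_i|\ge t^{1/4}/\sqrt8$. So, uniformly on $\Omega$ as $t\to\infty$:
\[
\P(V=v\mid U)=(1-o(1))e^{-|v|^2/2}\ge(1-o(1))\tfrac12\sqrt{\pi t}\;\bar\Phi(|v|).
\]
Also, $\E\bar\Phi(|v|)=\frac12\P(|Q(G)|\ge t)=e^{-t/2+o(t)}$. Restricting this expectation to $\Omega$ changes it by a factor $1-o(1)$, because $\P(|U|^2>2t)=e^{-t+o(t)}$ and $U/|U|$ is independent of $|U|$. As $\sqrt\pi/4>1/3$, part (iii) follows. \qed

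\section{Proofs of Auxiliary Lemmata}\label{sec:aux}

We use the following fact twice. A centered Gaussian quadratic form $Y$ satisfies $\E Y^4\le15(\E Y^2)^2$. By H\"older's inequality, $\|Y\|_2/\sqrt{15}\le\E|Y|=2\E Y_+\le2\|Y\|_2\sqrt{\P(Y\ge0)}$, and hence
\begin{equation}\label{eq:sign}
\P(Y\ge0)\ge1/60 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Since $\lambda>10$, the eigenvalues $u_i$ of $-20A$ lie in $(-1,20]$. With $h(u)=(1+u)\log(1+u)-u$, a computation gives
\[
\psi'(10)=\sum_i\frac{u_i^2}{20(1+u_i)},\qquad10\psi'(10)-\psi(10)=\sum_i\frac{h(u_i)}{2(1+u_i)} .
\]
The ratio $h(u)/u^2=\int_0^1\frac{1-v}{1+uv}\,dv$ is decreasing, and $h(20)>40$. Thus $h(u_i)\ge u_i^2/10$, and $\psi(10)\le9\psi'(10)\le9t$. Inequality \eqref{eq:mgf} holds at $10$ by the last statement of Lemma~\ref{lem:seq} with $\Lambda=I-20A$. Hence $\P(Q(X)\ge t)\le e^{\psi(10)-10t}\le e^{-t}$. Finally, $-1$ must be an eigenvalue of $A$, so \eqref{eq:sign} gives $\P(Q(G)\le-t)\ge\P(g^2\ge1+t)/60\gtrsim e^{-t}$.
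\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) It suffices to show that $T/\sigma=\sum_i\alpha_i(g_i^2-1)$ has density at least $c$ on $[0,c]$. Let $\epsilon=\max_i|\alpha_i|=|\alpha_1|$. If $\epsilon\le1/2$, the characteristic function at $\tau$ has modulus
\[
\prod_i(1+4\alpha_i^2\tau^2)^{-1/4}\le(1+4\epsilon^2\tau^2)^{-1/(4\epsilon^2)}\le(1+\tau^2)^{-1}.
\]
By the central limit theorem and dominated convergence, the density tends uniformly to that of $N(0,2)$ along any sequence with $\epsilon\to0$. This settles the case $\epsilon\le\epsilon_0$, for a universal $\epsilon_0>0$.

Otherwise write $T/\sigma=\alpha_1(g_1^2-1-Y)$, where $Y$ is independent of $g_1$ and $\Var Y\le2/\epsilon_0^2$. By \eqref{eq:sign} and Chebyshev's inequality, $\P(0\le Y\le C)\ge1/120$. On this event, the values of $T/\sigma$ in $[0,\epsilon_0/2]$ correspond to values of $g_1^2$ in $[1/2,C+2]$, where the $\chi^2_1$ density is bounded below.

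(b) Rescaling the $g_i$ shows that the expectation is at most $2\E(1+T'^2/\ell^2)^{-1}$, where $T'=\sum_i(\nu_i'g_i^2-\nu_i)$ and $\nu_i'=\nu_i/(1-\kappa_i)$. We may thus assume $\sigma\ge2\ell$. The part of $T'$ with $\nu_i<0$ is independent of the rest and has second moment at most $C\ell^2$. Since $(1+(u+v)^2)^{-1}\le2(1+v^2)/(1+u^2)$, we may discard it. This reduces $\sigma$ by a factor of at most two.

Assume then that all $\nu_i>0$. With $\varphi(\tau)=\prod_je^{-\mathrm i\tau\nu_j}(1-2\mathrm i\tau\nu_j')^{-1/2}$ we have
\[
\E(1+T'^2/\ell^2)^{-1}=\ell\operatorname{Re}\int_0^\infty e^{-\ell\tau}\varphi(\tau)\,d\tau .
\]
The function $\varphi$ is holomorphic and bounded on the sector $-\pi/6\le\arg\tau\le0$, so we may integrate along $\tau=\rho e^{-\mathrm i\pi/6}$ instead. There, with $u_j=2\rho\nu_j'$:
\[
\log|\varphi(\tau)|=\frac14\sum_j\kappa_ju_j-\frac14\sum_j\big(u_j+\log(1-u_j+u_j^2)\big).
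\]
The function $v+\log(1-v+v^2)$ has derivative $(v+v^2)/(1-v+v^2)\ge v\wedge1$ for $v\ge0$, so it is at least $(v^2\wedge v)/2$. Moreover $\sum_j(u_j^2\wedge u_j)\ge|u|^2\wedge|u|\ge|u|-1$ and $\sum_j\kappa_ju_j\le|u|/100$. Hence $|\varphi(\tau)|\lesssim e^{-|u|/10}\le e^{-\rho\sigma/5}$, and the integral is at most $C/\sigma$ in modulus.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
We show that $X_i$ can be replaced by $G_i$, with the other coordinates fixed, at the price of adding $(\partial_iq)^2/\ell^2$ to $u$. This keeps $u$ convex and quadratic, and $\sum_i(\partial_iq)^2=4|Bx|^2$, so the lemma follows after $n$ steps.

Let $p$ denote $q$ as a function of the $i$th coordinate. Its leading coefficient is $b_{ii}\in[0,1/2]$. The exponential of a convex quadratic is a positive mixture of the functions $e^{hx}$. Applying this to $e^{3p/4+u}$, it suffices to prove for each $h\in\R$ that
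\begin{equation}\label{eq:step}
\E e^{hX_i+\phi(p(X_i))}\le\E e^{hg+\phi(p(g))+p'(g)^2/\ell^2},\qquad\phi(v)\triangleq\frac v4-\log\cosh\frac{v-y}{\ell}.
\end{equation}
Since $\ell\ge4$, we have $0\le\phi'\le1/2$ and $-\ell^{-2}\le\phi''\le0$. For $\theta\in[0,1/2]$, let $\gamma_\theta$ be the Gaussian law with density proportional to $e^{hx+\theta p(x)-x^2/2}$. Its variance is at most $2$. By the intermediate value theorem, there is a $\theta$ with $\theta=\phi'(v_0)$, where $v_0=\gamma_\theta(p)$. The tangent $\bar\phi$ to $\phi$ at $v_0$ satisfies
\[
\phi(v)\le\bar\phi(v)\le\phi(v)+(v-v_0)^2/(2\ell^2).
\]
As $\bar\phi\circ p$ is a convex quadratic, sub-Gaussianity bounds the left side of \eqref{eq:step} by $z\triangleq\E e^{hg+\bar\phi(p(g))}$. By Jensen's inequality, the right side is at least
\[
z\exp\Big(\frac{2\gamma_\theta(p'^2)-\Var_{\gamma_\theta}(p)}{2\ell^2}\Big).
\]
The exponent is nonnegative by the Gaussian Poincar\'e inequality.
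\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Completing squares, starting from the last variable, gives
\[
(x-u)^\T\Lambda(x-u)=\sum_id_i\big(x_i-v_i(x_{1:i-1})\big)^2,\qquad\prod_id_i=\det\Lambda .
\]
Here the $v_i$ are affine, and $d_i=\Lambda_{ii}-\Lambda_{i,>i}\Lambda_{>i,>i}^{-1}\Lambda_{>i,i}\in(0,p_i]$. Integrating out $x_n,\dots,x_1$ in turn bounds the integral by $\prod_i\sup_v\mu_i^{d_i,v}(f_i)$. If $d_i\le\theta_i$, then $\mu_i^{d_i,v}$ is an average of measures $\mu_i^{\theta_i,v'}$ by \eqref{eq:conv}. If $d_i>\theta_i$, then $\mu_i^{d_i,v}\le\sqrt{d_i/\theta_i}\,\mu_i^{\theta_i,v}$. For the last statement take $f_i=1$ and $\theta_i=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Admissibility is translation invariant, so we may take $u=0$. Suppose that, for some $k$, there are counterexamples $(\mu_j,\alpha_j)$ with $\eta_j\to0$. Necessarily $\alpha_j>0$. The measures $\varrho_j=\mu_j^{1,0}$ satisfy $\varrho_j(e^{hx})\le e^{h^2/2}$. Along a subsequence they converge weakly to a finite measure $\varrho$, and the entire functions
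\[
\delta_j(h)=1-e^{-h^2/2}\varrho_j(e^{hx})
\]
converge locally uniformly on $\mathbb C$ to the corresponding function $\delta$ of $\varrho$. We may also assume that the points witnessing the failure of $k$-spreadness converge in $[-\infty,\infty]$. Then $\varrho$ is supported on at most $k$ points.

Put $\tau_j^2=\alpha_j/(1-\alpha_j)\in(0,1]$ and assume that $\tau_j\to\tau$. For real $h$ we have $\delta_j(h)=1-\mu_j^{1,h}(\R)\ge0$. So \eqref{eq:conv} gives
\[
\int_{-1}^1|\delta_j(\tau_jv)|\,dv\lesssim\E\delta_j(\tau_jg)=1-\mu_j^{1-\alpha_j,0}(\R)\le\eta_j\tau_j^{2k}.
\]
If $\tau>0$, then $\delta$ vanishes near $0$. If $\tau=0$, the Taylor polynomial $P_j$ of $\delta_j$ of degree $2k$ satisfies $\int_{-1}^1|P_j(\tau_jv)|\,dv=o(\tau_j^{2k})$. By equivalence of norms on polynomials of degree at most $2k$, its coefficients tend to zero. In both cases the derivatives of $\delta$ at $0$ of orders $0,\dots,2k$ vanish, so $\varrho$ has the standard Gaussian moments of these orders. Let $P$ be a nonzero polynomial of degree at most $k$ that vanishes on the support of $\varrho$. Then $0=\varrho(P^2)=\E P(g)^2>0$, a contradiction.
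\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Constants may depend on $K$. For a function $\phi$ on the cube, write $\partial_i\phi=\frac12(\phi|_{\varepsilon_i=1}-\phi|_{\varepsilon_i=-1})$, so that $h_i=\partial_if$. Let $J=\{|f-y|\le1\}$ and
\[
p=\P(f>y-2)\wedge\P(f<y+2)\ge\P(J).
\]
Let $\omega_i$ be $h_i$ clipped to $[-\rho_i,\rho_i]$, and let $S=\sum_i\omega_i\varepsilon_i$. Since $\omega_i$ does not depend on $\varepsilon_i$, we have $\E S=0$ and
\[
\E S^2=\sum_i\E\omega_i^2+\sum_{i\ne j}\E[\partial_j\omega_i\,\partial_i\omega_j]\le r+4\|N\|_F^2\lesssim r .
\]
Let $\phi$ be $f-y$ clipped to $[-2,2]$. Then $\omega_i\partial_i\phi\ge0$ everywhere, and on $J$ we have $|\partial_i\phi|\ge|h_i|\wedge\frac12\ge|\omega_i|/20$. One of the two functions $\phi\pm2$ vanishes outside an event of probability $p$. For that sign:
\begin{equation}\label{eq:stein}
\frac1{20}\E\Big[\one_J\sum_i\omega_i^2\Big]\le\sum_i\E[\omega_i\partial_i\phi]=\E[S(\phi\pm2)]\lesssim\sqrt{rp}.
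\end{equation}

To include the term $\|N\|_F^2$, put $\chi_i(h)=\rho_i^2h^2/(\rho_i^2+h^2)$, with $\chi_i=0$ if $\rho_i=0$, and let $\Psi=\sum_i\chi_i(h_i)$. We have $\omega_i^2/2\le\chi_i(h_i)\le\omega_i^2$, $|\chi_i'|\le\rho_i$ and $|\chi_i''|\le2$. As $\E h_i^4\le3(\E h_i^2)^2$, the Paley-Zygmund inequality gives
\[
\E\Psi\gtrsim\sum_i(\E h_i^2\wedge\rho_i^2)\gtrsim\|N\|_F^2 .
\]
Flipping $\varepsilon_j$ changes $\Psi$ by at most $4|\sum_iN_{ij}\chi_i'(h_i)|+16\sum_iN_{ij}^2$. By the Efron-Stein inequality, $\Var\Psi\lesssim\opnorm{N}^2(r+\|N\|_F^2)\lesssim r$. Using \eqref{eq:stein}:
\[
\|N\|_F^2\,\P(J)\lesssim\P(J)\,\E\Psi\le\E[\one_J\Psi]+\sqrt{p\Var\Psi}\lesssim\sqrt{rp}.
\]
It remains to bound $p$. Let $\Delta=|\E f-y|$. If $\Delta\ge4$, then $p\le\P(|f-\E f|\ge\Delta/2)\lesssim V^2/\Delta^4$, by Bonami's inequality $\E(f-\E f)^4\le81V^2$ for polynomials of degree two \citep[Chapter 9]{odonnell}. Since also $p\le1$, in all cases $\sqrt p\lesssim(1+V)/(1+V+\Delta^2)$.
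\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Let $m_k=\E g^{2k}$. On $[0,\infty)$ the function $x^{2k}e^{-x^2/2}$ is unimodal, with maximum $(2k/e)^k\le m_k$ and integral $\sqrt{\pi/2}\,m_k$. An interval of length $l$ contains at most $1+2l$ points of $S$. Integrating over superlevel sets therefore gives
\[
\sum_{x\in S}x^{2k}e^{-x^2/2}\le(1+\sqrt{2\pi})\,m_k\le4m_k,\qquad k\ge0 .
\]
Give $|Y|$ mass $e^{-x^2/2}/8$ at each $x\in S$. These atoms contribute at most $m_k/2$ to $\E Y^{2k}$, for every $k\ge0$. Put the remaining mass, which is at least $1/2$, at the point $x_0\ge0$ that makes $\E Y^2=1$. Since $S\subset[1,\infty)$, we have $x_0\le1$. Then $\E Y^{2k}\le1+m_k/2\le m_k$ for $k\ge2$. Attaching an independent uniform sign completes the construction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aizenman et~al.(2009)]{agkw}
M.~Aizenman, F.~Germinet, A.~Klein and S.~Warzel.
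On Bernoulli decompositions for random variables, concentration bounds, and spectral localization.
\emph{Probability Theory and Related Fields}, 143, 2009.

\bibitem[Bauerschmidt and Bodineau(2019)]{bb}
R.~Bauerschmidt and T.~Bodineau.
A very simple proof of the LSI for high temperature spin systems.
\emph{Journal of Functional Analysis}, 276, 2019.

\bibitem[Chen et~al.(2011)]{cgs}
L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao.
\emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Hanson and Wright(1971)]{hw}
D.~L. Hanson and F.~T. Wright.
A bound on tail probabilities for quadratic forms in independent random variables.
\emph{Annals of Mathematical Statistics}, 42, 1971.

\bibitem[Hsu et~al.(2012)]{hkz}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52), 2012.

\bibitem[O'Donnell(2014)]{odonnell}
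R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis.
Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition.
\emph{Annals of Statistics}, 22, 1994.

\bibitem[Rudelson and Vershynin(2013)]{rv}
M.~Rudelson and R.~Vershynin.
Hanson-Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18(82), 2013.

\bibitem[Sk\'orski(2027)]{skorski}
M.~Sk\'orski.
A sharp Hanson-Wright inequality by diagonal tilting.
arXiv:2612.51047, 2027.

\bibitem[Talagrand(1995)]{talagrand}
M.~Talagrand.
The missing factor in Hoeffding's inequalities.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 31, 1995.

\bibitem[Ziemann(2025)]{ziemann}
I.~Ziemann.
An elementary proof of the Hanson-Wright inequality.
arXiv:2509.00881, 2025.

\end{thebibliography}

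\end{document}
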